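# Uniqueness in the Publication Choice Problem: A Counterexample and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among venues, and a venue's impact is the average type of its authors. Their uniqueness theorem states that two types and a non-competitive venue guarantee a unique equilibrium, and they conjecture the same for any number of types. We show that the theorem and the conjecture are both false, and we prove a replacement that covers many types.

Let $R$ be the ratio of the highest type to the lowest, and let $p=\beta/(1-\alpha)>1$, where $\alpha,\beta$ are the utility exponents. Under monotone cost ratios and for $p\ge2$, the equilibrium is unique for any numbers of types and venues whenever $R\le((p+1)/(p-1))^2$. With at most three types, this holds for every $p>1$. The bound is sharp: every type set with a larger ratio occurs in a problem that meets the original assumptions and has more than one equilibrium. Without monotone cost ratios, the sharp bound is $((2p+1)/(2p-1))^2$ for every $p>1$. We also give bounds on $R$ under which best-response dynamics converge globally.

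## 1 Introduction

A venue's reputation depends on who publishes there, and who publishes there depends on its reputation. If this feedback has a single equilibrium, costs and abilities determine the standing of every venue. If it has several, two identical research communities can value the same venue very differently.

Wang, Wu and Xu [2025], henceforth WWX, model the feedback as a game with two sides.

- **Researchers.** Each has a type, a unit of time, and a cost per paper at each venue.
- **Venues.** Each has an impact, equal to the average type of its authors weighted by their numbers of papers.

Theorem 4.1 of WWX asserts uniqueness when there are two types and the least competitive venue costs the same for both. Their Conjecture 4.2 extends the assertion to many types.

Consider, however, the community in Table 1. It meets their assumptions and has at least three equilibria, with venue 1 at impacts of roughly $1.4$, $3.6$ and $9.1$. Low types hardly reach venue 2, so its impact stays near $20$. The impact of venue 1 is self-fulfilling: high types use it when it is well regarded, and it is well regarded when they use it.

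| | Type | Mass | Cost at venue 1 | Cost at venue 2 |
|---|---|---|---|---|
| Low | 1 | 1/2 | 1 | 3000 |
| High | 20 | 1/2 | 1 | 30 |

*Table 1: A binary-type problem with several equilibria ($\alpha=1/2$, $\beta=3/2$).*

The theorem therefore has to be corrected before it can be extended. We do so by bounding the *spread* $R$, the ratio of the highest type to the lowest. With $p=\beta/(1-\alpha)$, put
$$
R^*=\Big(\frac{p+1}{p-1}\Big)^2,\qquad R_0=\Big(\frac{2p+1}{2p-1}\Big)^2 .
$$
Our results are the following.

**A sharp threshold for many types.** Suppose cost ratios are monotone and $p\ge2$. Then $R\le R^*$ guarantees uniqueness for all masses and all numbers of types and venues. The restriction $p\ge2$ is unnecessary with at most three types or with two venues. Conversely, for every $p>1$, every type set with $R>R^*$ occurs in a counterexample to the conjecture (Theorem 4.1).

**Convergence and general costs.** For every $p>1$, best-response dynamics converge to a unique equilibrium in three cases: two types with $R\le R^*$, monotone cost ratios with $R\le R_0^2$, and general costs with $R\le R_0$. The last bound is sharp for uniqueness (Theorem 4.4).

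**Spotlight labeling.** These three convergence guarantees remain valid when any set of venues adds spotlight sessions with fixed costs and labeling effects (Corollary 4.5).

The exponents used in the simulations of WWX, $\alpha=0.2$ and $\beta=2$, give $p=2.5$. Under monotone cost ratios, the exact threshold there is $R^*=49/9$. For $1<p<2$ with at least four types and at least three venues, we bound the threshold but do not determine it.

Section 2 recalls the model. Section 3 verifies the counterexample and bounds the response of venue impacts. Section 4 gives the thresholds, and Section 5 lists what remains open. Deferred proofs are in Appendix A.

### 1.1 Related Work

**Models of publication.** The model, the best-response formula, the existence of equilibrium and the binary-type characteristic function are due to WWX. Our numbering of their results, and our comments on their proofs, refer to the arXiv version of November 2025. We know of no later work that settles their conjecture. Ductor et al. [2020] treat journals as platforms in a model with discrete submission choices, where multiple equilibria also occur. Table 1 shows that multiplicity can arise even when choices are continuous and best responses are unique.

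**Tools for uniqueness.** Counting equilibria by their indices is a classical method [Dierker, 1972; Kellogg, 1976]. The constant $\tanh(\frac14\log R)$, and the idea of measuring logarithms by their oscillation, come from the contraction theory of Birkhoff [1957] and Hopf [1963]. Lemma 3.4 is a form of their estimate. We also use the standard fact that monotone likelihood ratios preserve a single sign change [Karlin, 1968]. We add a bound for alternating sequences of venues (Lemma 3.5) and a bound on the real eigenvalues of the update map's Jacobian (Lemma 4.2).

## 2 The Model of Publication Choice

**Notation.** For a vector $f$, write $\operatorname{osc}f=\max f-\min f$. We write $x_+=\max(x,0)$, $\mathbf 1_I$ for the indicator of a set $I$, and $\mathrm{Id}$ for the identity matrix.

There are $n\ge2$ types $0<\theta_1<\dots<\theta_n$, with positive masses $\mu_i$ summing to one, and $k\ge2$ venues. A paper at venue $j$ costs type $i$ an amount $c_{ij}>0$, which increases in $j$. The exponents satisfy $0<\alpha<1<\beta$. Throughout,
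$$
p=\frac{\beta}{1-\alpha},\qquad R=\frac{\theta_n}{\theta_1},\qquad \ell=\frac14\log R,\qquad \tau=\tanh\ell=\frac{\sqrt R-1}{\sqrt R+1}.
$$
The conditions $R\le R^*$, $R\le R_0^2$ and $R\le R_0$ are equivalent to $p\tau\le1$, $2p\tanh(\ell/2)\le1$ and $2p\tau\le1$, respectively.

**Best responses.** Given positive impacts $v$, type $i$ chooses $a_{ij}\ge0$ to maximize $\sum_j a_{ij}^\alpha v_j^\beta$ subject to $\sum_jc_{ij}a_{ij}\le1$. The unique solution [WWX, Lemma 3.1] is
$$
a_{ij}=\frac{c_{ij}^{-1/(1-\alpha)}v_j^p}{D_i},\qquad D_i=\sum_l c_{il}^{-\alpha/(1-\alpha)}v_l^p. \tag{1}
$$
The *budget shares* $s_{ij}=c_{ij}a_{ij}$ form a positive row-stochastic matrix $S$. The *composition* of venue $j$ is the distribution $\pi_j(i)\propto\mu_ia_{ij}$ on types. We write $\mathbb E_j$ for expectation under $\pi_j$. The updated impact of venue $j$ is $m_j=\mathbb E_j[\theta]$.

**The equilibrium.** Impacts $v$, together with the actions (1), form an equilibrium if $m_j=v_j$ for all $j$. In the coordinates $y_j=\log v_j$, equilibria are the fixed points of the smooth map $F(y)=(\log m_j)_j$. Best-response dynamics iterate $F$. This map sends $\mathbb R^k$ into the interior of $Q=[\log\theta_1,\log\theta_n]^k$, so Brouwer's theorem gives an equilibrium.

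We use the standard *index formula* for a smooth map of a box into its interior: if $\det(\mathrm{Id}-DF)\ne0$ at every fixed point, then there are finitely many fixed points and the signs of these determinants sum to $1$.

WWX make two assumptions on costs.

**Assumption 1 (Monotone cost ratio).** For $i<i'$, the ratio $c_{ij}/c_{i'j}$ strictly increases in $j$.

**Assumption 2 (Non-competitive venue).** The cost $c_{i1}$ does not depend on $i$.

By (1), Assumption 1 implies that at every $v$,
$$
\frac{\pi_{j'}(i)}{\pi_j(i)}\text{ increases in }i\quad(j<j'),\qquad \frac{s_{i'j}}{s_{ij}}\text{ increases in }j\quad(i<i'). \tag{2}
$$

## 3 Properties of the Impact Update

### 3.1 A Non-competitive Venue Does Not Give Uniqueness

Assumption 2 turns out to be only a normalization.

**Observation 3.1.** *Every problem has the same map $F$ as a problem with the same types that satisfies Assumption 2. The transformation preserves Assumption 1.*

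*Proof.* Divide all costs of type $i$ by $c_{i1}$, which multiplies its actions by $c_{i1}$. Divide $\mu_i$ by $c_{i1}$ as well, and renormalize the masses. No composition changes. ∎

**Proposition 3.2.** *The problem in Table 1 satisfies Assumptions 1 and 2 and has at least three equilibria.*

*Proof.* The cost ratios are $1$ and $100$, so both assumptions hold. Here $p=3$. By (1), the ratio of high-type to low-type papers is $x=D_1/D_2$ at venue 1 and $10^4x$ at venue 2. The resulting impacts are
$$
v_1(x)=\frac{1+20x}{1+x},\qquad v_2(x)=\frac{1+2\cdot10^5x}{1+10^4x}.
$$
Equilibria therefore correspond to positive zeros of
$$
\chi(x)=xD_2-D_1=(x-1)v_1(x)^3+\frac{x-1/100}{30}\,v_2(x)^3 .
$$
Clearly $\chi(1/100)<0<\chi(1)$. At $x=1/20$ we have $v_1<2$ and $v_2>19$. At $x=1/2$ we have $v_1>7$ and $v_2<20$. Hence
$$
\chi(1/20)>-7.6+\frac{6859}{750}>0,\qquad \chi(1/2)<-\frac{343}2+\frac{8000}{60}<0.
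$$
So $\chi$ has at least three zeros, and they give distinct values of $v_1$. ∎

The function $\chi$ is the characteristic function of WWX, which their Lemma 4.1(4) claims is convex. The error is in their Appendix B.6. The second derivative of a summand $(\kappa_1x-\kappa_2)v_l(x)^p$ contains a positive multiple of $\kappa_1x-\kappa_2$, which is negative for small $x$. Their formula has $\kappa_1-\kappa_2$ in its place.

### 3.2 How Venue Impacts Respond

Let $\Psi$ be the $k\times n$ matrix with entries
$$
\psi_j(i)=\pi_j(i)\Big(1-\frac{\theta_i}{m_j}\Big),
$$
and write $\Psi_jf=\sum_i\psi_j(i)f_i$. Each row of $\Psi$ sums to zero.

**Lemma 3.3.** *At every point, $DF=p\Psi S$.*

*Proof.* We have $\pi_j(i)\propto\mu_ic_{ij}^{-1/(1-\alpha)}/D_i$. Thus $\partial\log m_j/\partial\log D_i=\psi_j(i)$. Also $\partial\log D_i/\partial y_l=ps_{il}$. ∎

For a nonzero vector $f\ge0$, let $m_j[f]=\mathbb E_j[\theta f]/\mathbb E_j[f]$. This number lies in $[\theta_1,\theta_n]$.

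**Lemma 3.4 (One venue).** *If $f\in[0,1]^n$ is nonconstant, then $\Psi_jf$ has the sign of $m_j[1-f]-m_j[f]$, and*
$$
|\Psi_jf|\le\tanh\Big(\frac14\Big|\log\frac{m_j[1-f]}{m_j[f]}\Big|\Big). \tag{3}
$$
*Consequently $|\Psi_jf|\le\tau\operatorname{osc}f$ for every $f\in\mathbb R^n$.*

A strong response thus requires a long interval between $m_j[f]$ and $m_j[1-f]$. Under Assumption 1, venues that respond in opposite directions have non-overlapping intervals. They must share the available spread.

**Lemma 3.5 (Alternating venues).** *Suppose Assumption 1 holds. If $\operatorname{osc}f\le1$, $j_1<\dots<j_r$, and the numbers $\Psi_{j_t}f$ alternate in sign, then*
$$
\sum_{t=1}^r\operatorname{artanh}|\Psi_{j_t}f|\le\ell. \tag{4}
$$
*Moreover, for every $f\in\mathbb R^n$, all venues $j,j'$ and all $0\le\omega\le1-\tau^2$,*
$$
|\Psi_jf-\Psi_{j'}f|\le2\tanh(\ell/2)\operatorname{osc}f, \tag{5}
$$
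$$
|\Psi_jf-\omega\Psi_{j'}f|\le\tau\operatorname{osc}f. \tag{6}
$$

Appendices A.1 and A.2 prove these two lemmas.

## 4 The Many-Type Case: Uniqueness, Convergence and Spotlight Labeling

### 4.1 The Threshold for Uniqueness

**Theorem 4.1.** *Fix $0<\alpha<1<\beta$.*

*(a) Suppose Assumption 1 holds and $R\le R^*$. If $p\ge2$, the equilibrium is unique, for any numbers of types and venues. For $1<p<2$, it is unique provided that $n\le3$, or $k=2$, or $R\le9$.*

*(b) For every set of $n\ge2$ types with $R>R^*$, there are masses, a finite set of venues, and costs satisfying Assumptions 1 and 2 for which there is more than one equilibrium.*

**Idea of the proof.** A contraction argument based on (5) reaches only $R_0^2$, which is smaller than $R^*$. To reach $R^*$ we use the index formula, for which only real eigenvalues matter.

**Lemma 4.2 (Real eigenvalues).** *Suppose Assumption 1 holds, and that $\tau\le1/2$, or $n\le3$, or $k=2$. Then at every $v$, every real eigenvalue of $\Psi S$ is smaller than $\tau$.*

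An eigenvector with eigenvalue at least $\tau$ must take both signs, and (2) rules out a single sign change. By (4), any further sign changes have small amplitude. The proof in Appendix A.3 shows that for $\tau\le1/2$ they are too small to avoid the contradiction.

For part (b), we choose the budget shares first and then find costs that produce them.

**Lemma 4.3 (Realization).** *Fix the types and $\alpha,\beta$. Let $S$ be a positive row-stochastic matrix with $n$ rows, let $w_i>0$, and form $\Psi$ from the distributions $\pi_j(i)\propto w_is_{ij}^{1/\alpha}$. If $\det(\mathrm{Id}-p\Psi S)<0$, then some problem with these types, possibly with more venues, satisfies Assumption 2 and has more than one equilibrium. If $s_{i'j}/s_{ij}$ is nondecreasing in $j$ for all $i<i'$, the problem can also be made to satisfy Assumption 1.*

Appendix A.4 proves the lemma, and Appendix A.5 completes the proof of Theorem 4.1.

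### 4.2 Convergence and General Costs

WWX observed in simulations that best responses converge. The next theorem gives conditions that guarantee this. It also identifies the threshold when Assumption 1 is dropped.

**Theorem 4.4.** *Fix $0<\alpha<1<\beta$. In each of the following cases the equilibrium is unique, and best-response dynamics converge to it geometrically from any positive initial impacts:*

1. *$n=2$ and $R\le R^*$;*
2. *Assumption 1 holds and $R\le R_0^2$;*
3. *$R\le R_0$.*

*Conversely, for every $R>R_0$, some problem with spread $R$ satisfies Assumption 2, though not necessarily Assumption 1, and has more than one equilibrium.*

Case 1 is the corrected binary-type theorem. It needs neither assumption, and its bound is sharp by Theorem 4.1(b). The proof is in Appendix A.6.

### 4.3 Spotlight Labeling

In the spotlight variant of WWX, a labeling venue $j$ offers a second kind of paper, with cost $c^S_{ij}>0$ and impact $\gamma_jv_j$. It enters the utility and the budget in the same way as a separate venue. The impact $v_j$ remains the average type in the regular session. The uniqueness result of WWX for this variant relies on the same convexity claim as their Theorem 4.1. The following replacement allows many types and several labeling venues.

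**Corollary 4.5.** *Let any set of venues use spotlight labeling, with fixed costs $c^S_{ij}$ and fixed effects $\gamma_j$. Uniqueness and geometric convergence still hold in cases 1–3 of Theorem 4.4. In case 2, Assumption 1 is needed only for the regular costs.*

The proof is in Appendix A.7.

## 5 Conclusions and Future Work

A non-competitive venue does not ensure uniqueness, even with two types. A bound on the spread does. The best such bound is $R_0$ for general costs. Under monotone cost ratios it is $R^*$, provided that $p\ge2$ or $n\le3$. Two questions remain.

**Small exponents.** For $1<p<2$ and $n\ge4$, the threshold under Assumption 1 lies between $\max(9,R_0^2)$ and $R^*$. We do not know its value.

**Dynamics near the threshold.** For $n\ge3$ and $R_0^2<R\le R^*$, Theorem 4.1(a) gives uniqueness under its hypotheses. We have not shown that best responses converge in this range.

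## A Missing Proofs

### A.1 The proof of Lemma 3.4

Put $r=\mathbb E_j[f]\in(0,1)$, $g=m_j[f]$ and $h=m_j[1-f]$. Then $m_j=rg+(1-r)h$, so
$$
\Psi_jf=r-\frac{rg}{rg+(1-r)h}=\frac{h-g}{g/(1-r)+h/r}.
$$
By Cauchy–Schwarz, the last denominator is at least $(\sqrt g+\sqrt h)^2$. Hence $|\Psi_jf|\le|\sqrt h-\sqrt g|/(\sqrt h+\sqrt g)$, which is (3). The final claim follows by shifting and scaling $f$, since $\Psi$ annihilates constants. ∎

### A.2 The proof of Lemma 3.5

We may assume that $f\in[0,1]^n$ is nonconstant. Put $g_j=\log m_j[f]$ and $h_j=\log m_j[1-f]$. Reweighting a distribution by an increasing function of $\theta$ cannot lower its mean. So by (2), both $g_j$ and $h_j$ are nondecreasing in $j$.

Let $j<j'$. If $\Psi_jf\ge0\ge\Psi_{j'}f$, Lemma 3.4 gives $g_j\le h_j\le h_{j'}\le g_{j'}$. With the signs reversed, it gives $h_j\le g_j\le g_{j'}\le h_{j'}$. Along an alternating sequence, the intervals with endpoints $g_{j_t},h_{j_t}$ therefore follow one another without overlap. Their total length is at most $\log R=4\ell$, and (3) gives (4).

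For (5) and (6), scale so that $\operatorname{osc}f=1$. Put $x=|\Psi_jf|$ and $x'=|\Psi_{j'}f|$, both at most $\tau$. If $\Psi_jf$ and $\Psi_{j'}f$ have a nonnegative product, both left-hand sides are at most $\tau$, and $\tau\le2\tanh(\ell/2)$.

Otherwise $\operatorname{artanh}x+\operatorname{artanh}x'\le\ell$ by (4). Concavity of $\tanh$ on $[0,\infty)$ gives (5). The addition formula gives $x+x'\le\tau(1+xx')\le\tau+\tau^2x'$, which implies (6). ∎

### A.3 The proof of Lemma 4.2

Suppose $\Psi Sz=\lambda z$ with $z\ne0$ real and $\lambda\ge\tau$. Put $\phi=Sz$.

The vector $z$ is nonconstant, because $\Psi$ annihilates constants. Since $S$ is positive, all entries of $\phi$ lie strictly between $\min z$ and $\max z$. Lemma 3.4 gives $\lambda\|z\|_\infty\le\tau\operatorname{osc}\phi<\tau\operatorname{osc}z$, so $z$ takes both signs. After multiplying $z$ by a nonzero constant, we have venues $u<d$ with
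$$
z_u=\max z=A>0,\qquad z_d=\min z=-B<0,\qquad A+B=1.
$$
In particular,
$$
-B<\phi_i<A\ \text{ for all }i,\qquad \Psi_u\phi\ge\tau A,\qquad \Psi_d\phi\le-\tau B. \tag{7}
$$
By (2), we also have $m_u\le m_d$.

**Step 1: further sign changes are small.** Let $j_0$ be the last index before $d$ with $z_{j_0}>0$. Define
$$
A'=\max_{j>j_0}(z_j)_+,\qquad B'=\max_{j\le j_0}(-z_j)_+ .
$$
If $z$ changes sign only once, then $A'=B'=0$.

We build a sequence of venues along which $z$ alternates in sign. If $B'=0$, take $(u,d)$. If $B'>0$, the value $-B'$ is attained at some $j'<j_0$. Take $(j',u,d)$ if $j'<u$, and $(u,j',j_0,d)$ if $j'>u$. If $A'>0$, it is attained after $d$, and we append that venue.

Since $\Psi\phi=\lambda z$ and $\lambda\ge\tau$, inequality (4) applied to $\phi$ gives
$$
\tau(A'+B')\le\operatorname{artanh}\tau-\operatorname{artanh}(\tau A)-\operatorname{artanh}(\tau B)=\sum_{r=3,5,\dots}\frac{\tau^r}{r}(1-A^r-B^r).
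$$
Now $1-A^r-B^r=AB\sum_{t=0}^{r-2}(A^t+B^t)\le rAB$. Hence
$$
A'+B'\le\frac{\tau^2}{1-\tau^2}\,AB. \tag{8}
$$

**Step 2: splitting the types.** Let $e$ be the vector $z$ with its entries clipped to $[-B',A']$. Put $\tilde z=z-e$ and $\tilde\phi=S\tilde z$. Then $\tilde z_j\ge0$ for $j\le j_0$ and $\tilde z_j\le0$ for $j>j_0$. By (2),
$$
\tilde\phi_{i'}\le\frac{s_{i'j_0}}{s_{ij_0}}\,\tilde\phi_i\qquad(i<i').
$$
So every type in $I=\{i:\tilde\phi_i\ge0\}$ is lower than every type in $J=\{i:\tilde\phi_i<0\}$. Either set may be empty. Since $\phi-\tilde\phi=Se$,
$$
\tilde\phi-B'\le\phi\le\tilde\phi+A',\qquad \phi\ge-B'\text{ on }I,\qquad \phi\le A'\text{ on }J. \tag{9}
$$

**Step 3: comparing venues $u$ and $d$.** Let $t_j=\sum_i\psi_j(i)_+$. Applying Lemma 3.4 to an indicator shows that $0<t_j\le\tau$. Write $\psi_j=t_j(P_j-N_j)$, where $P_j$ and $N_j$ are probability vectors supported on the types below and above $m_j$, respectively. We write $P_jf$ and $N_jf$ for the corresponding averages. From (7),
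$$
N_u\phi\le P_u\phi-A<0,\qquad N_d\phi\ge P_d\phi+B>0. \tag{10}
$$

We claim that
$$
N_d\tilde\phi>0\quad\Longrightarrow\quad N_u\tilde\phi\ge N_u(J)\,N_d\tilde\phi. \tag{11}
$$
This is immediate if $J$ is empty. Otherwise, note that the support of $N_u$ contains both type $n$ and the support of $N_d$. On it, $N_d(i)/N_u(i)$ is a positive multiple of
$$
\frac{\pi_d(i)}{\pi_u(i)}\cdot\frac{(\theta_i-m_d)_+}{\theta_i-m_u},
$$
which is nondecreasing in $i$. Let $\rho$ be the value of $N_d/N_u$ at the lowest type of $J$ in that support. Then $N_d\le\rho N_u$ on $I$ and $N_d\ge\rho N_u$ on $J$. Hence $N_d\tilde\phi\le\rho N_u\tilde\phi$ and $\rho N_u(J)\le1$. These two inequalities give (11).

**Step 4: the cases $k=2$ and $n\le3$.** If $z$ changes sign only once, then $\tilde\phi=\phi$, and (10) contradicts (11). This settles $k=2$.

If $n=2$, then $\lambda z_j=\psi_j(1)(\phi_1-\phi_2)$ with $\psi_j(1)>0$. So $z$ cannot take both signs.

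If $n=3$, then
$$
\frac{\lambda z_j}{\psi_j(1)}=(\phi_1-\phi_2)+(\phi_2-\phi_3)\,\frac{-\psi_j(3)}{\psi_j(1)},
$$
where
$$
\frac{-\psi_j(3)}{\psi_j(1)}=\frac{(\theta_3-\theta_1)+(\theta_3-\theta_2)\,\pi_j(2)/\pi_j(1)}{(\theta_3-\theta_1)+(\theta_2-\theta_1)\,\pi_j(2)/\pi_j(3)} .
$$
The last ratio increases in $j$ by (2). So $z$ changes sign only once, which we have excluded.

**Step 5: the case $\tau\le1/2$.** Now (8) gives $A'+B'\le AB/3$, and (6) holds with $\omega=3/4$. There are two possibilities.

*Case 1: every type below $m_d$ lies in $I$.* Then $P_d\phi\ge-B'$. By (9) and (10),
$$
N_d\tilde\phi\ge B-B'-A'\ge 2B/3.
$$
Using (9), (10) and (11),
$$
0>N_u\phi\ge N_u\tilde\phi-B'\ge\frac{2B}{3}N_u(J)-\frac B3 .
$$
Thus $N_u(J)<1/2$.

Let $f=\max(\phi,-B')$. Then $\operatorname{osc}f\le A+B'$ and $0\le f-\phi\le(B-B')\mathbf 1_J$. Both $\psi_u$ and $\psi_d$ are nonpositive on $J$, so (7) gives
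$$
\Psi_uf\ge\tau A-\tfrac12\tau(B-B'),\qquad \Psi_df\le-\tau B.
$$
By (6), $\Psi_uf-\frac34\Psi_df\le\tau(A+B')$. Substituting the two bounds gives $B'\ge B/2$, contrary to $B'\le B/3$.

*Case 2: some type below $m_d$ lies in $J$.* Then $\psi_d>0$ on $I$. Put
$$
H=\sum_{i\in I}\psi_u(i)_+,\qquad W=\sum_{i\in J}\psi_d(i)_+ .
$$
We show that $H$ and $W$ are both large, and then that this is impossible.

Let $f=\min(\phi,A')$. Then $\operatorname{osc}f\le B+A'$ and $0\le\phi-f\le(A-A')\mathbf 1_I$. By (7),
$$
\Psi_uf\ge\tau A-(A-A')H,\qquad \Psi_df\le-\tau B.
$$
By (6), $\frac34\Psi_uf-\Psi_df\le\tau(B+A')$. Substituting gives $(A-A')(\tau-H)\le\tau A'/3$. Since $A-A'\ge2A/3$ and $A'\le AB/3$,
$$
\tau-H\le\tau B/6. \tag{12}
$$

Next, (7) gives $\tau B\le\sum_i\psi_d(i)(A'-\phi_i)$. The types with $\psi_d(i)\le0$ lie in $J$, so their terms are nonpositive by (9). Also $\sum_{i\in I}\psi_d(i)=t_d-W$. Therefore
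$$
\tau B\le(A'+B')(t_d-W)+(A'+B)W\le\tau AB/3+BW,
$$
and so
$$
W\ge\tau(1-A/3)>\tau B. \tag{13}
$$

Finally, put $M=\mathbb E_d[\theta\mid J]$ and $\sigma=\tanh(\frac14\log(M/\theta_1))$. Then $M\ge m_d$ and $\sigma\le\tau$.

We claim that $H\le\sigma$. We have $H=\Psi_u\mathbf 1_{I'}$, where $I'=\{i\in I:\theta_i<m_u\}$. If $I'$ is empty, then $H=0$. Otherwise $I'$ is an initial segment of the types, contained in $I$. Using (2) for the last inequality,
$$
\theta_1\le\mathbb E_u[\theta\mid I']\le\mathbb E_u[\theta\mid (I')^c]\le\mathbb E_u[\theta\mid J]\le M.
$$
The claim now follows from (3).

The function $\theta\mapsto(1-\theta/M)_+$ is convex, so it lies below its chord on $[\theta_1,\theta_n]$. Hence
$$
W\le\mathbb E_d\big[(1-\theta/M)_+\mid J\big]\le\Big(1-\frac{\theta_1}{M}\Big)\frac{\theta_n-M}{\theta_n-\theta_1}=\frac{4\sigma(\tau-\sigma)(1-\sigma\tau)}{\tau(1-\sigma^2)^2}.
$$
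The equality uses $M/\theta_1=\big(\frac{1+\sigma}{1-\sigma}\big)^2$ and $\theta_n/\theta_1=\big(\frac{1+\tau}{1-\tau}\big)^2$. Since $H\le\sigma\le\tau\le1/2$, inequality (12) gives
$$
W\le\frac{4(\tau-\sigma)}{1-\sigma^2}\le\frac{16}{3}(\tau-H)\le\frac89\,\tau B.
$$
This contradicts (13). ∎

### A.4 The proof of Lemma 4.3

Set
$$
v_j=\mathbb E_j[\theta],\qquad c_{ij}=(v_j^p/s_{ij})^{(1-\alpha)/\alpha},\qquad \mu_i\propto w_i .
$$
Formula (1) gives $D_i=1$, budget shares $s_{ij}$, and $a_{ij}=s_{ij}^{1/\alpha}v_j^{p-p/\alpha}$. The compositions are therefore the prescribed $\pi_j$. So $v$ is an equilibrium with $\det(\mathrm{Id}-DF)<0$. It remains to make the costs admissible.

*Ordering the costs.* Replace venue $j$ by $K_j$ consecutive copies, each with costs $K_j^{(1-\alpha)/\alpha}c_{ij}$ and impact $v_j$. The numbers $D_i$ and the compositions do not change, so this is again an equilibrium. Choose $K_1,K_2,\dots$ growing fast enough that costs are nondecreasing in the new venue index.

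Let $E_{lj}=1$ if $l$ is a copy of $j$, and $E_{lj}=0$ otherwise. The new matrices satisfy $\Psi'=E\Psi$ and $S'E=S$. Hence
$$
\det(\mathrm{Id}-p\Psi'S')=\det(\mathrm{Id}-p\Psi S'E)=\det(\mathrm{Id}-p\Psi S)<0.
$$

*Making the inequalities strict.* Multiply the cost of type $i$ at the new venue $l$ by $\exp(\varepsilon l(n+1-i))$. Costs now strictly increase in $l$. Under the additional hypothesis on $S$, the cost ratios were nondecreasing, and now Assumption 1 holds. For small $\varepsilon>0$, the implicit function theorem gives a nearby equilibrium whose determinant is still negative.

Observation 3.1 then supplies Assumption 2 without changing $F$. By the index formula, an equilibrium with a negative determinant cannot be the only one. ∎

### A.5 The proof of Theorem 4.1

**(a)** We have $p\tau\le1$. If $p\ge2$ or $R\le9$, then $\tau\le1/2$. So Lemma 4.2 applies in every listed case, and every real eigenvalue of $DF=p\Psi S$ is smaller than $1$. Nonreal eigenvalues come in conjugate pairs, so $\det(\mathrm{Id}-DF)>0$ at every equilibrium. The index formula gives exactly one equilibrium.

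**(b)** We have $p\tau>1$. Take two venues and a small $\varepsilon>0$. Give type 1 the shares $(1-\varepsilon,\varepsilon)$ and every other type the shares $(\varepsilon,1-\varepsilon)$. These satisfy the ratio condition of Lemma 4.3. Let $w_1=\sqrt R$, $w_n=\varepsilon^{-1/\alpha}$, and $w_i=1$ for $1<i<n$.

As $\varepsilon\to0$, the distribution $\pi_2$ concentrates on type $n$, so $\psi_2\to0$. The distribution $\pi_1$ concentrates on types $1$ and $n$ in the proportion $\sqrt R:1$. Thus $m_1\to\theta_1\sqrt R$ and $\psi_1\to(\tau,0,\dots,0,-\tau)$. It follows that
$$
\Psi S\to\begin{pmatrix}\tau&-\tau\\0&0\end{pmatrix},\qquad \det(\mathrm{Id}-p\Psi S)\to1-p\tau<0.
$$
Lemma 4.3 applies for small $\varepsilon$. ∎

### A.6 The proof of Theorem 4.4

**Convergence.** In each case there is a constant $\kappa\le1/p$ such that $\operatorname{osc}(\Psi f)\le\kappa\operatorname{osc}f$ for all $f$ and at all points.

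1. In case 1, the numbers $\Psi_jf=\psi_j(1)(f_1-f_2)$ share a sign, so Lemma 3.4 gives $\kappa=\tau$.
2. In case 2, inequality (5) gives $\kappa=2\tanh(\ell/2)$.
3. In case 3, Lemma 3.4 gives $\kappa=2\tau$.

By compactness, all shares are at least some $\delta>0$ on $Q$. Hence $\operatorname{osc}(Sz)\le(1-\delta)\operatorname{osc}z$ there. Let $y^*$ be a fixed point of $F$ and let $y\in Q$. Integrating $DF=p\Psi S$ along the segment from $y^*$ to $y$ gives
$$
\operatorname{osc}(F(y)-y^*)\le(1-\delta)\operatorname{osc}(y-y^*),\qquad \|F(y)-y^*\|_\infty\le p\tau\operatorname{osc}(y-y^*).
$$
Every orbit enters $Q$ after one step, and so converges geometrically to $y^*$. In particular, $y^*$ is the only fixed point.

**Sharpness of $R_0$.** Suppose $2p\tau>1$. We construct data for Lemma 4.3, at first allowing equal type values and zero shares.

Take two disjoint sets $X,Y$ of $K$ venues each. Let $\xi,\eta$ be the uniform distributions on $X,Y$, and let $e_j$ be the point mass at venue $j$, all written as row vectors. The types are:

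- two types of value $1$ and weight $\sqrt R\,K^{1/\alpha}$, one with shares $\xi$ and one with shares $\eta$;
- for each $j\in X$, a type of value $R$ and weight $\varepsilon^{-1/\alpha}$, with shares $(1-\varepsilon)\eta+\varepsilon e_j$;
- for each $j\in Y$, a type of value $R$ and weight $\varepsilon^{-1/\alpha}$, with shares $(1-\varepsilon)\xi+\varepsilon e_j$.

Fix $j\in X$. The product $w_is_{ij}^{1/\alpha}$ equals $\sqrt R$ for the low type with shares $\xi$, and $1$ for the high type attached to $j$. Its total over all other types is $K^{1-1/\alpha}((1-\varepsilon)/\varepsilon)^{1/\alpha}$, which tends to zero as $K\to\infty$. As in Appendix A.5, $\psi_j$ is then within $o(1)$ in $\ell^1$ of the vector with entries $\tau$ and $-\tau$ on those two types. So row $j$ of $\Psi S$ is within $2\varepsilon+o(1)$ of $\tau(\xi-\eta)$ in $\ell^1$. For $j\in Y$, the same holds with $\tau(\eta-\xi)$.

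Let $C=\tau(\mathbf 1_X-\mathbf 1_Y)(\xi-\eta)$, a matrix of rank one. In the maximum row-sum norm, $\|\Psi S-C\|\le2\varepsilon+o(1)$ and $\|C\|=2\tau$. Since $C^2=2\tau C$,
$$
\det(\mathrm{Id}-pC)=1-2p\tau<0,\qquad (\mathrm{Id}-pC)^{-1}=\mathrm{Id}+\frac{pC}{1-2p\tau}.
$$
The norm of this inverse is bounded independently of $K$ and $\varepsilon$. Choose $\varepsilon$ small and then $K$ large. Every matrix on the segment from $\mathrm{Id}-pC$ to $\mathrm{Id}-p\Psi S$ is then invertible, so $\det(\mathrm{Id}-p\Psi S)<0$.

With $K$ and $\varepsilon$ fixed, this determinant is continuous in the shares and the type values. Perturb the shares to be positive, and the type values to be distinct with extremes $1$ and $R$. The determinant stays negative, and Lemma 4.3 applies. ∎

### A.7 The proof of Corollary 4.5

Apply (1) with each spotlight session as an additional option. The regular actions keep the form (1), with
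$$
D_i=\sum_l\Big(c_{il}^{-\alpha/(1-\alpha)}+\gamma_l^p\,(c^S_{il})^{-\alpha/(1-\alpha)}\Big)v_l^p,
$$
where the second term is present only at labeling venues. Let $s_{il}$ be the $l$-th summand divided by $D_i$. Then $S$ is positive and row-stochastic, and the proof of Lemma 3.3 again gives $DF=p\Psi S$.

Lemma 3.4 holds for any positive compositions. Lemma 3.5 uses only the first half of (2), which depends only on the regular costs. The convergence argument of Appendix A.6 needs only that $S$ is continuous, positive and row-stochastic, so it applies unchanged. ∎
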